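\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Foresight and Uncertain Market Impact]{How Much Foresight Removes the Noise in Market Impact? Optimal Execution with Forecasts in a Black--Scholes Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the execution model of Ishitani and Kato, market impact is perturbed by the jumps of a subordinator. We ask how much advance information about these jumps a seller needs in order to come within $\eps$ of the value of the jump-free market. We assume a Black--Scholes price with decreasing mean, a subordinator with positive drift and finite variance, and a concave, strictly increasing, Lipschitz utility of cash. Let $\tau$ be the infimum of the horizons that give the full jump-free value. No information is needed if and only if $\tau=0$. Otherwise, up to a constant factor in the accuracy, the requirement is asymptotically $\log(1/\eps)$ nats for each jump that must be avoided. For Gamma noise with shape parameter $\alpha_1$ it is asymptotic to $\alpha_1\tau\log^2(1/\eps)$, and messages of fixed length need a strictly larger, explicit constant. Exact constants are also found for compound Poisson noise. For stable-like noise they are found when the trader is risk-neutral and the impact is strictly convex and superlinear.
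\end{abstract}

\maketitle

\section{Introduction and the Model}\label{sec_intro}

Ishitani and Kato \cite{IK1,IK2} study optimal execution when market impact (MI) is driven by a subordinator. They observe in \cite{IK2} that, under log-linear MI, a nearly block liquidation does not feel the jumps of the subordinator. A trader who sells gradually could also escape the jumps, by pausing whenever one is about to occur, but this requires a forecast. This paper asks how informative the forecast has to be.

We work in the Black--Scholes setting of \cite[Sect.~5]{IK2}, with general MI function, noise and utility. Fix a horizon $t\in(0,1]$, initial cash $w$, holdings $\varphi>0$ and price $s>0$. Let $B$ be a standard Brownian motion and let
\[
L_r=\gamma r+\int_0^r\!\!\int_{(0,\infty)}z\,N(dv,dz)
\]
be an independent subordinator with L\'evy measure $\nu$. The MI function is $g(\zeta)=\int_0^\zeta h$, where $h\ge0$ is continuous and non-decreasing. The set $\cA_t(\varphi)$ of strategies consists of the bounded, non-negative, caglad processes $\zeta$ that are adapted to $(B,L)$ and satisfy $\int_0^t\zeta_rdr\le\varphi$. With $Z_r=s\exp(\sigma B_r-\mu r)$, the price, the cash and the holdings are
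\begin{equation}\label{model}
S_r=Z_r\,e^{-\int_0^rg(\zeta_v)dL_v},\qquad W_r=w+\int_0^r\zeta_vS_vdv,\qquad \varphi_r=\varphi-\int_0^r\zeta_vdv .
\end{equation}
The value function is $V_t=\sup_{\zeta\in\cA_t(\varphi)}\E[U(W_t)]$. The following conditions are assumed in all our results.
\begin{itemize}
\item[{[M]}] $\tilde\mu:=\mu-\sigma^2/2>0$, $\gamma>0$, and $0<\int(z+z^2)\nu(dz)<\infty$.
\item[{[U]}] $U:[w,\infty)\to\mathbb R$ is concave, strictly increasing and Lipschitz.
\end{itemize}

A superscript $\circ$ refers to the \emph{jump-free market}, where $L_r$ is replaced by $\gamma r$. This is the model of Kato \cite{K1}. Its strategies, which are adapted to $B$ alone, form the set $\cA_t^\circ(\varphi)$, and its value $V^\circ_t$ is non-decreasing in the horizon. We define the \emph{effective horizon} by
\[
\tau=\inf\{t'\in(0,t]\ ;\ V^\circ_{t'}=V^\circ_t\}.
\]

Next we introduce forecasts. A \emph{forecast} is a random variable $M$ with finitely many values such that $(L,M)$ is independent of $B$. The trader chooses a strategy $\zeta^m\in\cA_t(\varphi)$ for every value $m$, receives $M$ at time $0$, and follows $\zeta^M$. Financially, $M$ is a report on future liquidity which says nothing about the unaffected price. It may depend on the whole path of $L$, and the trader may still react to everything observed later. No forecast yields more than $V^\circ_t$ (see \eqref{deficit}). We call $M$ \emph{$\eps$-sufficient} if the $\zeta^m$ can be chosen so that $\E[U(W_t)]\ge V^\circ_t-\eps$. Our objects of study are
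\[
\cI(\eps)=\inf I(M;L),\qquad \cK(\eps)=\inf\log\#M ,
\]
where the infima are over $\eps$-sufficient forecasts, $I$ is mutual information in nats, and $\#M$ is the number of values of $M$. Thus $\cK$ corresponds to messages of fixed length, and $\cI\le\cK$.

We show that forecasts are worthless exactly when $\tau=0$. For $\tau>0$ we bound $\cI(\eps)$ above and below by expressions which agree asymptotically, up to a constant factor in $\eps$. The upper bound is attained by following a nearly optimal jump-free strategy and pausing briefly around the most harmful jumps. For compound Poisson and Gamma noise we obtain the exact asymptotics of both $\cI$ and $\cK$. In these two cases the utility, the MI function and the volatility matter only through $\tau$. The coding arguments build on \cite{ADSV,LMW,SW}, which are discussed in Remark \ref{rem_lit}.

Section \ref{sec_main} states the results for general utilities, and Section \ref{sec_RN} sharpens them for a risk-neutral trader facing strictly convex, superlinear MI. Section \ref{sec_eg} gives examples and Section \ref{sec_concl} concludes. The proofs are collected in Section \ref{sec_proof}.

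\section{The Information Needed to Remove the Noise}\label{sec_main}

Throughout, $\Lambda=\log(1/\eps)$ and $\bar\nu(z)=\nu((z,\infty))$. Put
\[
\Psi(x)=\int_{(0,\infty)}(1\wedge xz)\,\nu(dz),\qquad n(\eps)=\sup_{x>0}\{\Psi(x)-\eps x\}.
\]
If $\eps=\int_{(0,\theta]}z\nu(dz)$, the supremum is attained at $x=1/\theta$ and equals $\bar\nu(\theta)$. So $n(\eps)$ is the mean number of jumps per unit time that must be deleted if the remaining ones are to have mean total size at most $\eps$.

\begin{theorem}\label{th_main}
Assume $\mathrm{[M]}$ and $\mathrm{[U]}$.\\
$\mathrm{(i)}$ $V_t=V_t^\circ$ if and only if $\tau=0$. We have $\tau=0$ if $g$ is linear, and $\tau>0$ if $h(\infty)=\infty$.\\
$\mathrm{(ii)}$ Let $\tau>0$. For each $\eta\in(0,1)$ there is a $C>0$ such that, for all small $\eps$,
\[
(1-\eta)\,\tau\,n(C\eps)\,\Lambda\ \le\ \cI(\eps)\ \le\ (1+\eta)\,\tau\,n(\eps/C)\,\Lambda .
\]
If $n(\eps)/\Lambda\to\infty$ as $\eps\downarrow0$, the same bounds hold for $\cK(\eps)$.
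\end{theorem}

Gamma noise just fails the last condition, and for it the two measures of information differ. For $a>0$ define
\begin{equation}\label{def_c}
c(a)=\max_{\rho\ge1}\frac{a\rho}{(1+a\Theta(\rho))^2},\qquad \Theta(\rho)=\rho\log\rho-\rho+1 .
\end{equation}
Differentiation shows that the maximizer is the root $\rho>1$ of $\rho(1+\log\rho)=1+1/a$. Hence $c(a)=1/(4a\rho\log^2\rho)$, the function $c$ is continuous, and $c(a)>a$.

\begin{theorem}\label{th_exact}
Assume $\mathrm{[M]}$, $\mathrm{[U]}$ and $\tau>0$. The following hold as $\eps\downarrow0$.\\
$\mathrm{(i)}$ If $\nu$ is finite, then
\[
\cI(\eps)\sim\bar\nu(0)\,\tau\Lambda,\qquad \cK(\eps)\sim\frac{\Lambda^2}{4\log\Lambda}.
\]
$\mathrm{(ii)}$ If $\bar\nu(z)\sim\alpha_1\log(1/z)$ as $z\downarrow0$, with $\alpha_1>0$, then
\[
\cI(\eps)\sim\alpha_1\tau\Lambda^2,\qquad \cK(\eps)\sim c(\alpha_1\tau)\Lambda^2 .
\]
$\mathrm{(iii)}$ If $\bar\nu(z)\sim c_0z^{-\alpha}$ as $z\downarrow0$, with $c_0>0$ and $0<\alpha<1$, then $\cI(\eps)$ and $\cK(\eps)$ lie between two positive multiples of $\eps^{-\alpha/(1-\alpha)}\Lambda$.
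\end{theorem}

\begin{remark}
The forecast used for the upper bound on $\cI$ is a function of $L$, so our results on $\cI$ also hold with the entropy $H(M)$ in place of $I(M;L)$. That forecast consists of one warning bit for each cell of a partition of $[0,t]$ with mesh $O(\eps)$. Each bit depends only on the jumps in its own cell and is used only there. Consequently, a trader who sees $L$ any fixed positive time ahead already has the value $V^\circ_t$.
\end{remark}

\begin{remark}\label{rem_lit}
We compare these theorems with earlier work.
\begin{itemize}
\item[(i)] The equality $V_t=V^\circ_t$ for linear $g$ is contained in \cite[Sect.~3]{IK2}, and our treatment of $\tau=0$ uses the nearly block liquidations of \cite{IK2,K1}. The converse in Theorem \ref{th_main}(i) shows that an uninformed trader has no other way to escape the noise entirely.
\item[(ii)] Lapidoth, Mal\"ar and Wang \cite{LMW} showed that, over a long horizon, describing a set of density $D$ which covers the points of a Poisson process takes $\log(1/D)$ nats per point. Shende and Wagner \cite{SW} extended this theory to decoders that observe the past of the process. Marking time cells is the scheme of \cite{LMW}, and Lemma \ref{lem_lower} is a relative of the converse in \cite{SW}.
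\item[(iii)] Aurzada, Dereich, Scheutzow and Vormoor \cite{ADSV} showed that entropy coding and fixed-length coding of a process with finitely many jumps have different rates. The rates in Theorem \ref{th_exact}(i) agree with theirs for a Poisson path, and we borrow their idea of coding more coarsely when there are many jumps. The coding of general L\'evy paths in $L^p$ norms is studied in \cite{AD}.
\item[(iv)] Inside information is related to entropy in \cite{AIS}. Advance knowledge of jumps is treated in \cite{BB,ER}, and a look-ahead on prices under MI in \cite{BDR}. Those papers value a given signal, whereas we optimize over all signals.
\end{itemize}
In the coding problems above, the distortion is prescribed. Here it comes from a control problem whose solution, for risk-averse traders and nonlinear MI, is not known explicitly. The main step is Proposition \ref{prop_cover}, which shows that every nearly optimal strategy must solve a covering problem. It needs neither an optimal strategy nor regularity of the value function. To our knowledge, the question studied here and the constant \eqref{def_c} are new.
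\end{remark}

\section{The Risk-neutral Trader}\label{sec_RN}

For $U(x)=x$ we can remove the constant $C$ from Theorem \ref{th_main} under one more condition.
\begin{itemize}
\item[{[S]}] $h$ is strictly increasing and $h(\infty)=\infty$.
\end{itemize}
Let $q(\zeta)=\tilde\mu+\gamma g(\zeta)$ and let $\zeta_0$ be the unique minimizer of $q(\zeta)/\zeta$. By a \emph{schedule} we mean a deterministic, measurable, locally bounded $\zeta:[0,t)\to[0,\infty)$ with $\int_0^t\zeta_rdr\le\varphi$. Its expected price and its expected proceeds after time $r$ in the jump-free market are
\[
Y_r=s\exp\Big(-\int_0^rq(\zeta_v)dv\Big),\qquad \cR_r(\zeta)=\int_r^t\zeta_vY_vdv .
\]

\begin{proposition}\label{prop_det}
Assume $\mathrm{[M]}$, $\mathrm{[S]}$ and $U(x)=x$. Then $\tau=\min\{t,\varphi/\zeta_0\}$. There is an a.e.\ unique schedule $\zeta^*$ maximizing $\cR_0$, and $V_t^\circ=w+\cR_0(\zeta^*)$. It is continuous and positive on $[0,\tau)$ and vanishes afterwards. If $\varphi\le\zeta_0t$, then $\zeta^*=\zeta_01_{[0,\tau)}$.
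\end{proposition}

The optimality of a constant speed for small $\varphi$ is due to Kato \cite{K1,K2}, who also solved the case of large $\varphi$ for power-type $g$. We give a proof for all $\varphi$ because we need the stability estimate that comes with it.

To first order, a jump of size $z$ at time $r$ costs $\chi^*_rz$, where
\[
\chi_r^*=g(\zeta^*_r)\,\cR_r(\zeta^*).
\]
Accordingly we replace $\tau n(\eps)$ by
\[
n^*(\eps)=\sup_{x>0}\Big\{\int_0^\tau\Psi(x\chi^*_r)dr-\eps x\Big\}.
\]

\begin{theorem}\label{th_RN}
Assume $\mathrm{[M]}$, $\mathrm{[S]}$ and $U(x)=x$. For each $\eta\in(0,1)$ and all small $\eps$,
\[
(1-\eta)\,n^*((1+\eta)\eps)\,\Lambda\ \le\ \cI(\eps)\ \le\ (1+\eta)\,n^*((1-\eta)\eps)\,\Lambda .
\]
If $n(\eps)/\Lambda\to\infty$, the same bounds hold for $\cK(\eps)$. In particular, if $\bar\nu(z)\sim c_0z^{-\alpha}$ as $z\downarrow0$, with $c_0>0$ and $0<\alpha<1$, then
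\begin{equation}\label{stable}
\cI(\eps)\sim\cK(\eps)\sim\Big(c_0\int_0^\tau(\chi^*_r)^\alpha dr\Big)^{\frac1{1-\alpha}}\Big(\frac{\alpha}{(1-\alpha)\eps}\Big)^{\frac\alpha{1-\alpha}}\Lambda .
\end{equation}
\end{theorem}

\section{Examples}\label{sec_eg}

We take the log-quadratic MI function $g(\zeta)=\alpha_0\zeta^2$, $\alpha_0>0$, of \cite[Sect.~5.2]{IK2}. Then $\tau>0$ for every utility satisfying [U], and $\zeta_0=\sqrt{\tilde\mu/(\gamma\alpha_0)}$.

\subsection{Log-Quadratic Impact \& Gamma Noise}
Let $\nu(dz)=\alpha_1z^{-1}e^{-z/\beta_1}dz$. By Theorem \ref{th_exact}(ii), the best forecast carrying $I$ nats leaves a loss of
\[
\exp\Big(-(1+o(1))\sqrt{I/(\alpha_1\tau)}\Big),\qquad I\to\infty .
\]
The scale parameter $\beta_1$ does not appear, although it affects both the mean and the variance of the noise. The condition [D] of \cite{IK2} is not needed.

For a risk-neutral trader with the parameters $\alpha_0=0.01$, $\tilde\mu=0.05$ and $\gamma=t=1$ used in \cite{IK2}, we get $\tau=1/\sqrt5$ for $\varphi=1$, and $\tau=1$ for $\varphi=10$ and $100$. In the last two cases $\alpha_1=1$ gives $\cI(\eps)\sim\Lambda^2$ and $\cK(\eps)\sim c(1)\Lambda^2$, where $c(1)\approx1.22$. The excess pays for rare paths with unusually many jumps.

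\subsection{Log-Quadratic Impact \& Inverse Gaussian Noise}
Let $\nu(dz)=\alpha_1z^{-3/2}e^{-z/\beta_1}dz$, $U(x)=x$ and $\varphi\le\zeta_0t$. Then $\tau=\varphi/\zeta_0$ and $\chi^*_r=s\zeta_0(e^{-2\tilde\mu r}-e^{-2\tilde\mu\tau})/(2\gamma)$. With $k=e^{-\tilde\mu\tau}$, formula \eqref{stable} becomes
\[
\cI(\eps)\sim\cK(\eps)\sim\frac{2\alpha_1^2s\zeta_0}{\gamma\tilde\mu^2}\Big(\sqrt{1-k^2}-k\arccos k\Big)^2\,\frac{\log(1/\eps)}{\eps}.
\]

\section{Concluding Remarks}\label{sec_concl}

Two levels of MI are distinguished in \cite{IK2}, the drift $\gamma$ and the mean $\E[L_1]$. Under [M] and [U], $\gamma$ is the level faced by a perfectly informed trader, and we have measured the information needed to approach it. This amount is governed by the number of small jumps, so noises with the same mean and variance can require very different amounts.

Three cases are left open. For a risk-averse trader and stable-like noise we have found the order of $\cI(\eps)$ but not the constant. When $\gamma=0$ the jump-free market has no MI, and our results do not apply. Finally, the product form \eqref{model} is used throughout, so state-dependent drift and volatility would need further arguments.

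\section{Proofs}\label{sec_proof}

We begin with some notation. $U'$ is the right derivative of $U$; it is positive and finite. We put $\hat Z=\sup_{r\le t}Z_r$, which has all moments, and $|A|$ denotes Lebesgue measure. The letter $C$ denotes constants that do not depend on $\eps$, the forecast or the strategy. For an integrable $\chi\ge0$ on a subinterval of $[0,t]$, let
\[
G_\chi(x)=\int\Psi(x\chi_r)dr,\qquad n_\chi(\eps)=\sup_{x>0}\{G_\chi(x)-\eps x\}.
\]
Since $\Psi$ is concave and non-decreasing with $\Psi(0)=0$,
\begin{equation}\label{scale}
(1\wedge y)\Psi(x)\le\Psi(xy)\le(1\vee y)\Psi(x),\qquad x,y\ge0 .
\end{equation}

Each $\zeta\in\cA_t(\varphi)$ is indistinguishable from a predictable functional of $(B,L)$, and we fix such a version. We write $\E_B$ and $P_B$ for integration over $B$ with the path of $L$ frozen. By a monotone class argument, $\E_B$ maps bounded predictable functionals to processes that are predictable for the filtration of $L$; we call these \emph{$L$-predictable}. For almost every path of $L$ the frozen strategy lies in $\cA^\circ_t(\varphi)$, and $W_t\le W_t^\circ$. Hence
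\begin{equation}\label{deficit}
\cD(\zeta):=V_t^\circ-\E_B[U(W_t)]=\cD_1+\cD_2,
\end{equation}
where
\[
\cD_1=V_t^\circ-\E_B[U(W^\circ_t)]\ge0,\qquad \cD_2=\E_B[U(W^\circ_t)-U(W_t)]\ge0 .
\]
The \emph{deficit} $\cD(\zeta)$ is a function of $L$ bounded by $V_t^\circ-U(w)$. Given a forecast, put $\cD=\sum_m1_{\{M=m\}}\cD(\zeta^m)$. Since $(L,M)$ is independent of $B$, the requirement $\E[U(W_t)]\ge V^\circ_t-\eps$ means $\E[\cD]\le\eps$.

Finally, let
\[
F_\theta(y)=\int_0^ye^{-\theta x}dx,\qquad \delta=\inf_{\zeta>0}\frac{\tilde\mu+\gamma g(\zeta)}\zeta,\qquad \pi_r=\gamma\int_0^rg(\zeta_v)dv .
\]

\begin{lemma}\label{lem_super}
For $\zeta\in\cA^\circ_t(\varphi)$ and $r\le t$,
\[
\E[U(W_t^\circ)\mid B_v,\,v\le r]\le U\big(W^\circ_r+S^\circ_rF_\delta(\varphi_r)\big).
\]
\end{lemma}

\begin{proof}
The process $W^\circ_r+S_r^\circ F_\delta(\varphi_r)$ is dominated by $|w|+2\varphi\hat Z$. By It\^o's formula its drift is $S^\circ_rF_\delta(\varphi_r)\{\delta\zeta_r-\tilde\mu-\gamma g(\zeta_r)\}\le0$. It is therefore a supermartingale, and the Jensen inequality gives the claim.
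\end{proof}

\begin{lemma}\label{lem_tau}
If $g$ is linear, then $\tau=0$. If $\tau=0$, then $h(\infty)<\infty$ and $V_t=V^\circ_t$.
\end{lemma}

\begin{proof}
Suppose $h(\infty)<\infty$. Selling at speed $\varphi/r$ on $[0,r]$ gives proceeds of at least $\varphi\int_0^1Z_{rv}\exp(-h(\infty)\varphi L_{rv}/r)dv$. Since $L_r/r\to\gamma$ a.s.\ as $r\downarrow0$ \cite[Theorem 43.20]{Sato}, Fatou's lemma yields
\begin{equation}\label{block}
V^\circ_{t'}\ge V_{t'}\ge U\big(w+sF_{\gamma h(\infty)}(\varphi)\big),\qquad 0<t'\le t .
\end{equation}
If $g$ is linear, then $\delta=\gamma h(\infty)$. By Lemma \ref{lem_super} the right side of \eqref{block} is then at least $V^\circ_t$, so $\tau=0$.

Now let $g$ be arbitrary and $\tau=0$. For each real $\theta<\gamma h(\infty)$ we have $\gamma g(\zeta)\ge\theta\zeta-C$, and so $W^\circ_{t'}\le w+e^{Ct'}F_\theta(\varphi)\sup_{r\le t'}Z_r$. Letting $t'\downarrow0$ gives $V_t^\circ\le U(w+sF_\theta(\varphi))$. Since $V^\circ_t>U(w)$, this forces $h(\infty)<\infty$. Letting $\theta\uparrow\gamma h(\infty)$ and using \eqref{block}, we obtain $V_t^\circ\le V_t$.
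\end{proof}

\subsection{Nearly optimal strategies cover the jumps}

We call a continuous function $\chi:[0,t']\to(0,\infty)$, with $0<t'\le t$, a \emph{lower weight} if there are $d,C>0$ with the following property. For every $\zeta\in\cA_t(\varphi)$ there is an $L$-predictable random set $A\subset[0,t']$ such that, a.s.\ on $\{\cD(\zeta)\le d\}$,
\begin{equation}\label{cover}
|A|\le C\,\cD(\zeta),\qquad \sum_{r\le t',\ r\notin A}\chi_r\Delta L_r\le\cD(\zeta).
\end{equation}

\begin{proposition}\label{prop_cover}
If $0<t'<\tau$, then some positive constant is a lower weight on $[0,t']$.
\end{proposition}

\begin{proof}
\emph{Step 1. The trader is still active at time $t'$.}
Put $d_1=(V^\circ_t-V^\circ_{t'})/2>0$ and $c_1=d_1/(2U'(w))$. Freeze a path of $L$ with $\cD(\zeta)\le d_1$. Then $\E_B[U(W^\circ_t)-U(W^\circ_{t'})]\ge d_1$, so $\E_B[W_t^\circ-W^\circ_{t'}]\ge2c_1$. Since $W^\circ_t-W^\circ_{t'}\le\varphi\hat Z$, the Schwarz inequality gives
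\[
P_B(W^\circ_t-W^\circ_{t'}\ge c_1)\ge c_1^2/\E[\varphi^2\hat Z^2]=:2p .
\]
Hence, for a large constant $R$, the event
\[
\Omega_0=\{W^\circ_t-W^\circ_{t'}\ge c_1,\ \ R^{-1}\le Z_r\le R\text{ for all }r\le t\}
\]
satisfies $P_B(\Omega_0)\ge p$. On $\Omega_0$ we have $c_1\le\varphi_rRe^{-\pi_r}$ for $r\le t'$. For these $r$, the triplet $(W^\circ_r,\varphi_r,S^\circ_r)$ therefore lies in
\[
Q=[w,w+\varphi R]\times[c_1/R,\varphi]\times[c_1/(R^2\varphi),R].
\]

\emph{Step 2. The set $A$.}
Put $\theta=\gamma h(0)$, $g_1(\zeta)=g(\zeta)-h(0)\zeta$ and $\bar\zeta=\sup\{\zeta\ ;\ g_1(\zeta)=0\}$. By Lemma \ref{lem_tau}, $g$ is not linear, so $\bar\zeta<\infty$. The function $g_1$ is convex and non-decreasing, and $g_1'(\bar\zeta)=0$. Moreover,
\[
\delta-\theta=\inf_{\zeta>0}\frac{\tilde\mu+\gamma g_1(\zeta)}{\zeta}\ge\frac{\min\{\tilde\mu,\gamma g_1(\bar\zeta+1)\}}{\bar\zeta+1}>0 .
\]
For $k>0$ set $k'=\gamma g_1(\bar\zeta+k+k\varphi)$ and $\beta=k/(k+k')$. As $k\downarrow0$ we have $k'=o(k)$, so $\beta\to1$. Fix $k$ so small that
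\begin{equation}\label{gap}
\beta F_\theta>F_\delta\quad\text{on }[c_1/R,\varphi].
\end{equation}
None of these constants depends on $\zeta$ or $L$. For every path of $L$, define
\[
a_r=1_{\{r\le t',\ \zeta_r\le\bar\zeta+k,\ (W_r^\circ,\varphi_r,S^\circ_r)\in Q\}},\qquad A=\{r\le t'\ ;\ \E_B[a_r]\ge p/2\}.
\]
The set $A$ is $L$-predictable. We now return to the frozen path.

\emph{Step 3. Slow trading is costly.}
We build a competitor which sells a little more whenever $a_r=1$. Let $x_r=\varphi-\varphi_r$ and $J_r=\int_0^ra_vdv$. Define $\tilde x_r\in[x_r,\varphi]$ by
\begin{equation}\label{tilde_x}
\int_{\tilde x_r}^\varphi e^{-\theta x}dx=e^{-kJ_r}\int_{x_r}^\varphi e^{-\theta x}dx .
\end{equation}
Then $\tilde x$ is adapted, Lipschitz and non-decreasing, with $\tilde x_0=0$. Its derivative $\tilde\zeta$ is given by
\begin{equation}\label{tilde_zeta}
\tilde\zeta_re^{-\theta\tilde x_r}=e^{-kJ_r}e^{-\theta x_r}\big(\zeta_r+ka_rF_\theta(\varphi_r)\big).
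\end{equation}
Multiplying \eqref{tilde_x} by $\theta$ and adding $e^{-\theta\varphi}$ shows that $e^{-\theta\tilde x_r}\ge e^{-kJ_r}e^{-\theta x_r}$. Hence $\tilde\zeta_r\le\zeta_r+k\varphi a_r$, and consequently
\begin{equation}\label{tilde_g}
\gamma g_1(\tilde\zeta_r)\le\gamma g_1(\zeta_r)+k'a_r .
\end{equation}

Let $\tilde W$ be the terminal cash of $\tilde\zeta$ in the jump-free market. Although $\tilde\zeta$ need not be caglad, the averages $j\int_{(r-1/j)^+}^r\tilde\zeta_vdv$ belong to $\cA^\circ_t(\varphi)$ and converge to it boundedly and a.e.\ as $j\to\infty$. Thus $\E_B[U(\tilde W)]\le V^\circ_t$.

Put $\psi_r=e^{-(k+k')J_r}$. The price under $\tilde\zeta$ is $Z_r\exp(-\theta\tilde x_r-\gamma\int_0^rg_1(\tilde\zeta_v)dv)$. So \eqref{tilde_zeta}, \eqref{tilde_g} and integration by parts give
\begin{align*}
\tilde W&\ge w+\int_0^t\psi_r\big(\zeta_r+ka_rF_\theta(\varphi_r)\big)S_r^\circ dr\\
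&=\psi_tW^\circ_t+\int_0^t\big(W_r^\circ+\beta S^\circ_rF_\theta(\varphi_r)\big)(-d\psi_r).
\end{align*}
The weights $\psi_t$ and $-d\psi_r=(k+k')a_r\psi_rdr$ have total mass one. Using first the concavity of $U$ and then Lemma \ref{lem_super}, we obtain
\begin{align*}
\cD_1&\ge\E_B\Big[\int_0^t\big\{U(W^\circ_r+\beta S^\circ_rF_\theta(\varphi_r))-U(W^\circ_t)\big\}(-d\psi_r)\Big]\\
&\ge\E_B\Big[\int_0^t\big\{U(W^\circ_r+\beta S^\circ_rF_\theta(\varphi_r))-U(W^\circ_r+S^\circ_rF_\delta(\varphi_r))\big\}(-d\psi_r)\Big].
\end{align*}
By \eqref{gap}, the last expression in braces has a positive minimum on $Q$. Also $\psi_r\ge e^{-(k+k')}$. Therefore $C\cD_1\ge\E_B[J_t]\ge p|A|/2$, which is the first inequality in \eqref{cover}.

\emph{Step 4. Jumps outside $A$ are costly.}
Let
\[
\Sigma=\sum_{r\le t',\,r\notin A}\Delta L_r,\qquad \Sigma'=\sum_{r\le t',\,r\notin A}1_{\{\zeta_r>\bar\zeta+k\}}\Delta L_r,\qquad g_0=g(\bar\zeta+k)>0 .
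\]
The sum $\Sigma$ does not depend on $B$, and we may assume $\Sigma>0$. If $r\le t'$ and $r\notin A$, then $P_B(\Omega_0\cap\{\zeta_r>\bar\zeta+k\})\ge p/2$ by Step 1. Thus $\E_B[1_{\Omega_0}\Sigma']\ge p\Sigma/2$. On $\Omega_0$ we have $W^\circ_t\le w+\varphi R$ and
\[
W^\circ_t-W_t\ge(W_t^\circ-W^\circ_{t'})(1-e^{-g_0\Sigma'})\ge c_1\frac{\Sigma'}{\Sigma}(1-e^{-g_0\Sigma}).
\]
Hence $\cD_2\ge c_2(1-e^{-g_0\Sigma})$, where $c_2=U'(w+\varphi R)c_1p/2$. If $\cD(\zeta)\le d:=\min\{d_1,c_2/2\}$, then $e^{-g_0\Sigma}\ge1/2$, and so $\cD_2\ge c_2g_0\Sigma/2$. Thus $c_2g_0/2$ is a lower weight.
\end{proof}

\subsection{From covering to information}

Let $\xi(r,z)$ be $L$-predictable, non-negative, and bounded by a multiple of $1\wedge z$. Put
\[
\cE(\xi)=\exp\Big(\int\xi\,dN-\int_0^t\!\!\int(e^{\xi}-1)\,\nu(dz)dr\Big).
\]
This is the terminal value of a positive local martingale starting at $1$, so $\E[\cE(\xi)]\le1$. Suppose that one such $\xi^m$ is given for each value of a forecast $M$. Write $p_m=P(M=m)$ and $p_m(L)=P(M=m\mid L)$. Then
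\[
\E\big[\cE(\xi^M)\,p_M/p_M(L)\big]\le\sum_mp_m\E[\cE(\xi^m)]\le1 .
\]
Since $I(M;L)=\E[\log(p_M(L)/p_M)]$, the Jensen inequality gives the following case of the Donsker--Varadhan inequality:
\begin{equation}\label{DV}
I(M;L)\ge\E[\log\cE(\xi^M)].
\end{equation}

\begin{lemma}\label{lem_lower}
Let $\chi$ be a lower weight and $\eta\in(0,1)$. For all small $\eps$,
\[
\cI(\eps)\ge\Lambda\,\sup_{x>0}\{(1-\eta)G_\chi(x)-\eps x\}.
\]
\end{lemma}

\begin{proof}
Take a forecast and strategies with $\E[\cD]\le\eps$. Let $A^m$ be the set belonging to $\zeta^m$, and put $A=A^M$. Since $P(\cD>d)\le\eps/d$, \eqref{cover} gives $\E[|A|]\le C\eps$.

Fix $x>0$; the constants below do not depend on it. Put $f(r,z)=1\wedge x\chi_rz$ for $r\le t'$, $T=\int_{r\le t'}f\,dN$ and $G=G_\chi(x)=\E[T]$. By [M], the variance of $T$ is at most $\min\{G,Cx^2\}$. By \eqref{scale}, $G\ge(1\wedge x)G_\chi(1)$. Hence $\E[T^2]\le CG^2$, and $\E[T1_{\{\cD>d\}}]\le C\sqrt\eps\,G$. The second inequality in \eqref{cover} now yields
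\[
\E\Big[\int1_Af\,dN\Big]\ge\E[T-x\cD-T1_{\{\cD>d\}}]\ge(1-C\sqrt\eps)G-\eps x .
\]

We apply \eqref{DV} with $\xi^m=\Lambda1_{A^m}f$. By convexity, $e^{\xi^m}-1\le\eps^{-1}1_{A^m}f$. By \eqref{scale}, $\int f(r,z)\nu(dz)=\Psi(x\chi_r)\le CG$ for all $r\le t'$. Therefore
\[
I(M;L)\ge\Lambda\{(1-C\sqrt\eps)G-\eps x\}-C\eps^{-1}G\,\E[|A|].
\]
The last term is at most $CG$. The claim follows once $C\sqrt\eps+C/\Lambda\le\eta$.
\end{proof}

\subsection{Strategies with pauses}

Let $\zeta\in\cA_t^\circ(\varphi)$ satisfy
\begin{equation}\label{near}
\E[U(W^\circ_t)]\ge V_t^\circ-\eps^2 .
\end{equation}
We define its \emph{exposure} by $\chi_r=U'(w)\E[g(\zeta_r)(W_t^\circ-W^\circ_r)]$. Put $C_0=1+U'(w)\varphi\E[\hat Z](1+1/\gamma)$. Fubini's theorem gives
\[
\gamma\int_0^tg(\zeta_r)(W^\circ_t-W^\circ_r)dr=\int_0^t\zeta_vZ_v\pi_ve^{-\pi_v}dv\le\varphi\hat Z,
\]
and so
\begin{equation}\label{chi_int}
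\int_0^t\chi_rdr\le C_0 .
\end{equation}

For an integer $K\ge1$, divide $(0,t]$ into $K$ cells $(t_{j-1},t_j]$ so that the integral of $1+U'(w)\E[\zeta_rS^\circ_r]$ over each cell is at most $C_0/K$. If $A$ is a union of $l$ cells, then $\zeta1_{A^c}$ is admissible. Let $S,W$ belong to this strategy, while $S^\circ,W^\circ$ still belong to $\zeta$. Then $S_v\ge S^\circ_v(1-\sum_{r\le v,\,r\notin A}g(\zeta_r)\Delta L_r)$, and hence
\[
W_t^\circ-W_t\le\int_A\zeta_rS^\circ_rdr+\sum_{r\notin A}g(\zeta_r)(W^\circ_t-W_r^\circ)\Delta L_r .
\]
The right side is non-negative, so [U] implies
\begin{equation}\label{pause}
\cD(\zeta1_{A^c})\le\eps^2+\frac{C_0l}{K}+\sum_{r\notin A}\chi_r\Delta L_r .
\end{equation}

\begin{lemma}\label{lem_upper}
Let $\eta\in(0,1)$, and let $n_\eps$ be positive numbers bounded away from zero. Suppose that for each small $\eps$ there is a $\zeta$ satisfying \eqref{near} whose exposure satisfies $n_\chi((1-\eta)\eps)\le n_\eps$. Then $\cI(\eps)\le n_\eps(\Lambda+O(1))$. If $n_\eps/\Lambda\to\infty$, then also $\cK(\eps)\le(1+\eta)n_\eps(\Lambda+O(1))$.
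\end{lemma}

\begin{proof}
Put $\eps'=(1-\eta)\eps$. The measure $\chi_rz\,dr\,\nu(dz)$ is finite and has no atoms. If its total mass is at most $\eps'$, let $\Gamma=\emptyset$. Otherwise there are $\theta>0$ and a set $\Gamma$, with $\{\chi_rz>\theta\}\subset\Gamma\subset\{\chi_rz\ge\theta\}$, whose complement has mass exactly $\eps'$. Then $\E[N(\Gamma)]=G_\chi(1/\theta)-\eps'/\theta$. In both cases $\E[N(\Gamma)]\le n_\eps$.

Take $K=\lceil2C_0n_\eps/(\eta\eps)\rceil$. Let $M$ be the list of cells during which $N$ has a point in $\Gamma$, and let the trader pause on these cells. By \eqref{pause}, $\E[\cD]\le\eps^2+(1-\eta/2)\eps$, so $M$ is $\eps$-sufficient for small $\eps$. If $p_j$ is the probability that cell $j$ is listed, then $\sum_jp_j\le n_\eps\le K$. The function $p\log(e/p)$ is concave and increasing on $[0,1]$ and dominates the binary entropy. Hence
\[
I(M;L)=H(M)\le\sum_jp_j\log\frac e{p_j}\le n_\eps\log\frac{eK}{n_\eps}=n_\eps(\Lambda+O(1)).
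\]

For the second claim, send the empty list whenever $N(\Gamma)>l:=(1+\eta)n_\eps$. By the Chernoff bound this has probability at most $\exp(-\eta^2n_\eps/3)=o(\eps)$. Deficits are bounded, so the forecast remains $\eps$-sufficient. It takes at most $(eK/l)^l$ values.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}}

Let $\tau>0$. For $0<t'<\tau$, Proposition \ref{prop_cover} gives a constant lower weight $1/C$, for which $G_\chi(x)=t'\Psi(x/C)$. Lemma \ref{lem_lower} then yields
\[
\cI(\eps)\ge(1-\eta)\,t'\,n\Big(\frac{C\eps}{(1-\eta)t'}\Big)\Lambda .
\]
Since $\eta$ and $t'$ are arbitrary, the lower bound in (ii) follows.

Next take $t'\in[\tau,t]$, as close to $\tau$ as we like, with $V^\circ_{t'}=V^\circ_t$. We can choose $\zeta$ in \eqref{near} vanishing after $t'$. By \eqref{chi_int} and the Jensen inequality, its exposure satisfies $G_\chi(x)\le t'\Psi(C_0x/t')$. So Lemma \ref{lem_upper} applies with $n_\eps=t'n((1-\eta)\eps/C_0)$, which is bounded away from zero for small $\eps$ because $\nu\ne0$. This gives the upper bounds for $\cI$ and $\cK$.

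If $V_t=V^\circ_t$, then a constant forecast is $\eps$-sufficient for every $\eps>0$, so $\tau=0$ by (ii). The rest of (i) is Lemma \ref{lem_tau}. \qed

\subsection{Proof of Theorem \ref{th_exact}}

We have $\Psi(x)=x\int_0^{1/x}\bar\nu(z)dz$. As $x\to\infty$, this is asymptotic to $\bar\nu(0)$, $\alpha_1\log x$ and $c_0x^\alpha/(1-\alpha)$ in the three cases. Maximizing over $x$ gives, respectively,
\begin{equation}\label{n_asymp}
n(\eps)\to\bar\nu(0),\qquad n(\eps)\sim\alpha_1\Lambda,\qquad n(\eps)\sim c_0^{\frac1{1-\alpha}}\Big(\frac\alpha{(1-\alpha)\eps}\Big)^{\frac\alpha{1-\alpha}} .
\end{equation}
Theorem \ref{th_main} now implies (iii) and the assertions on $\cI$.

It remains to treat $\cK$ in cases (i) and (ii). For $t'\in(0,t]$ and $x,y>0$, define
\begin{align*}
\Lambda'&=\Lambda/\log\Lambda,& j(x,y)&=x&&\text{in case (i)},\\
\Lambda'&=\Lambda,& j(x,y)&=\alpha_1t'y\,\Theta\Big(1\vee\frac{x}{\alpha_1t'y}\Big)&&\text{in case (ii)}.
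\end{align*}
Let $N_y$ be the number of jumps of $L$ on $(0,t']$ that exceed $\eps^y$. It is a Poisson variable, with mean asymptotic to $t'\bar\nu(0)$ in case (i) and to $\alpha_1t'y\Lambda$ in case (ii). The Chernoff bound and Stirling's formula give
\begin{equation}\label{LD}
P(N_y\ge x\Lambda'+O(1))=\eps^{j(x,y)+o(1)} .
\end{equation}
The function $y+j(x,y)$ is homogeneous of degree one, and so
\begin{equation}\label{ct}
c_{t'}:=\sup\{xy\ ;\ y+j(x,y)<1\}=\sup_{x,y>0}\frac{xy}{(y+j(x,y))^2}.
\end{equation}
This equals $1/4$ in case (i). In case (ii), the substitution $x=\rho\alpha_1t'y$ shows that it equals $c(\alpha_1t')$. Thus $c_{t'}$ is continuous in $t'$, and we must prove that $\cK(\eps)\sim c_\tau\Lambda\Lambda'$.

\emph{Lower bound.}
Fix $t'<\tau$ and $x,y>0$ with $y+j(x,y)<1$. Take a forecast and strategies with $\E[\cD]\le\eps$. By Proposition \ref{prop_cover} there is a $C$ with the following property for small $\eps$. On $\{\cD(\zeta^m)\le\eps^y/C\}$ we have $|A^m|\le\eps^y$, and every jump counted by $N_y$ occurs in $A^m$. If also $N_y\ge x\Lambda'$, then $\xi^m=y\Lambda1_{A^m}(r)1_{\{z>\eps^y\}}$ satisfies
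\[
\log\cE(\xi^m)\ge xy\Lambda\Lambda'-\bar\nu(\eps^y).
\]
Note that $\bar\nu(\eps^y)=O(\Lambda)$. Applying Markov's inequality to $\cD$ and to each $\cE(\xi^m)$, we get
\[
P(N_y\ge x\Lambda')\le C\eps^{1-y}+\#M\cdot\exp\big(-xy\Lambda\Lambda'+O(\Lambda)\big).
\]
By \eqref{LD}, the left side exceeds $2C\eps^{1-y}$ for small $\eps$. Hence $\log\#M\ge xy\Lambda\Lambda'-O(\Lambda)$. Since $\Lambda'\to\infty$, we obtain $\liminf\cK(\eps)/(\Lambda\Lambda')\ge c_{t'}$. Now let $t'\uparrow\tau$.

\emph{Upper bound.}
Take $t'\in[\tau,t]$ with $V^\circ_{t'}=V^\circ_t$, and take $\zeta$ as in \eqref{near} vanishing after $t'$. Fix $\eta>0$ and put $c'=(1+2\eta)^2c_{t'}$. By \eqref{ct},
\begin{equation}\label{margin}
y+j(c'/y,y)\ge1+2\eta,\qquad y>0 .
\end{equation}
Let $y_i=i\eta$ for $0\le i\le i_0$, where $i_0$ is fixed with $y_{i_0}>1$. For $i\ge1$, put $l_i=c'\Lambda'/y_i$, and call the division into $\lceil\eps^{-y_i}\rceil$ cells the $i$th partition.

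Let $\iota$ be the largest $i\in\{1,\dots,i_0\}$ with $N_{y_i}\le l_i$. The forecast consists of $\iota$ and the list of those cells of the $\iota$th partition that contain a jump counted by $N_{y_\iota}$. If there is no such $i$, we set $\iota=0$ and the list is empty. The number of messages is at most
\[
1+\sum_{i=1}^{i_0}(\eps^{-y_i}+2)^{l_i}=\exp\big((c'+o(1))\Lambda\Lambda'\big).
\]

The trader pauses on the listed cells. On $\{\iota=0\}$ we use only that $\cD$ is bounded. On $\{\iota=i\}$ with $i\ge1$, \eqref{pause} gives
\[
\cD\le\eps^2+C_0l_i\eps^{y_i}+\Sigma_i,\qquad \Sigma_i=\sum_{r\le t'}\chi_r\Delta L_r1_{\{\Delta L_r\le\eps^{y_i}\}} .
\]
By \eqref{chi_int}, $\E[\Sigma_i]\le C_0\eps^{y_i}\Psi(\eps^{-y_i})=O(\Lambda\eps^{y_i})$. For $i<i_0$, the event $\{\iota=i\}$ implies $N_{y_{i+1}}>l_{i+1}$. We use the Mecke formula \cite[Theorem 4.1]{LP}, which states that $\E[\int f(u,N)N(du)]=\int\E[f(u,N+\delta_u)]\,\E[N(du)]$ for measurable $f\ge0$, where $\delta_u$ is the Dirac mass. Adding one point raises $N_{y_{i+1}}$ by at most one, so
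\[
\E[\Sigma_i1_{\{\iota=i\}}]\le\E[\Sigma_i]\,P(N_{y_{i+1}}\ge l_{i+1}-1),\qquad 1\le i<i_0 .
\]
Altogether,
\[
\E[\cD]\le\eps^2+O(\Lambda)\Big(\eps^{y_{i_0}}+\sum_{i=0}^{i_0-1}\eps^{y_i}P(N_{y_{i+1}}\ge l_{i+1}-1)\Big).
\]
By \eqref{LD} and \eqref{margin}, each term of the sum is at most $\eps^{1+\eta+o(1)}$. Hence $\E[\cD]=o(\eps)$, and $\limsup\cK(\eps)/(\Lambda\Lambda')\le c'$. Since $\eta$ can be taken arbitrarily small and $t'$ arbitrarily close to $\tau$, the proof is complete. \qed

\subsection{Proof of Proposition \ref{prop_det}}

For multipliers $\lambda,\kappa\ge0$ and $y\in(0,s]$, put
\[
m(y)=\sup_{\zeta\ge0}\frac{((y-\lambda)\zeta-\kappa)^+}{q(\zeta)},\qquad \ell(y,\zeta)=m(y)q(\zeta)-(y-\lambda)\zeta+\kappa\ge0 .
\]
Then $m(y)\le(y-\lambda)^+/\delta$, where $\delta=q(\zeta_0)/\zeta_0>0$. For $y>\lambda$ the supremum is positive, and by [S] it is attained. The maximizer $\hat\zeta(y)>0$ is the only zero of the strictly convex function $\ell(y,\cdot)$, so it is continuous in $(y,\lambda,\kappa)$. By the envelope theorem, the derivatives of $m(y)$ in $\lambda$ and $\kappa$ are $-\hat\zeta/q(\hat\zeta)$ and $-1/q(\hat\zeta)$ for $y>\lambda$. They vanish for $y<\lambda$.

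Let $\Phi(y)=\int_0^ym(x)x^{-1}dx$ and $\cG(\lambda,\kappa)=\lambda\varphi+\kappa t+\Phi(s)$. The function $\cG$ is continuous on $[0,\infty)^2$ and tends to infinity at infinity. From now on, $(\lambda,\kappa)$ is a fixed minimizer. We have $\lambda<s$, because $\cG(s-x,0)=(s-x)\varphi+O(x^2)<s\varphi$ for small $x>0$. Since $m(y)$ is convex in $(\lambda,\kappa)$, monotone convergence allows us to take one-sided derivatives under the integral. This gives
\begin{equation}\label{KKT}
\int_\lambda^s\frac{\hat\zeta(y)\,dy}{y\,q(\hat\zeta(y))}\le\varphi,\qquad \tau^*:=\int_\lambda^s\frac{dy}{y\,q(\hat\zeta(y))}\le t .
\end{equation}
The first relation is an equality if $\lambda>0$, and the second is an equality if $\kappa>0$.

Let $T(y)=\int_y^s(xq(\hat\zeta(x)))^{-1}dx$ for $y\in(\lambda,s]$. For $r<\tau^*$ set $Y^*_r=T^{-1}(r)$ and $\zeta^*_r=\hat\zeta(Y^*_r)$, and set $\zeta^*_r=0$ afterwards. Then $dY^*_r=-q(\zeta^*_r)Y^*_rdr$ on $[0,\tau^*)$, and the first integral in \eqref{KKT} is $\int_0^t\zeta^*_rdr$.

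At $\hat\zeta=\hat\zeta(y)$ we have $\ell=\partial_\zeta\ell=0$, so $m(y)\{\hat\zeta q'(\hat\zeta)-q(\hat\zeta)\}=\kappa$. The function $\zeta q'(\zeta)-q(\zeta)$ is strictly increasing and vanishes at $\zeta_0$. If $\kappa=0$, then $\hat\zeta\equiv\zeta_0$. In this case \eqref{KKT} forces $\lambda>0$, and so $\varphi=\zeta_0\tau^*$. If $\kappa>0$, then $\hat\zeta>\zeta_0$ and $\tau^*=t$, so $\varphi>\zeta_0t$. In both cases $\zeta^*$ is a schedule and $\tau^*=\min\{t,\varphi/\zeta_0\}$.

For any schedule, $\int_0^tm(Y_r)q(\zeta_r)dr=\Phi(s)-\Phi(Y_t)$. Therefore
\begin{equation}\label{identity}
D(\zeta):=\cG(\lambda,\kappa)-\cR_0(\zeta)=\lambda\varphi_t+\Phi(Y_t)+\int_0^t\ell(Y_r,\zeta_r)dr\ge0 .
\end{equation}
All three terms vanish for $\zeta^*$, so $\zeta^*$ is a maximizer. Conversely, let $D(\zeta)=0$. Then $\zeta_r=\hat\zeta(Y_r)$ a.e.\ while $Y_r>\lambda$, which gives $T(Y_r)=r$. Once $Y_r<\lambda$, we must have $\zeta_r=0$ a.e. Thus $\zeta=\zeta^*$ a.e.

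Let $\hat\E_B$ denote integration over $B$ with the density $\exp(\sigma B_t-\sigma^2t/2)$. For every $\zeta\in\cA_t(\varphi)$, adaptedness gives
\begin{equation}\label{girsanov}
\E_B[W^\circ_t]=w+\hat\E_B[\cR_0(\zeta)].
\end{equation}
The truncations $\zeta^*1_{[0,r]}$, $r<\tau^*$, are admissible. Hence $V^\circ_t=V^\circ_{\tau^*}=w+\cR_0(\zeta^*)$. If $t'<\tau^*$, then by the next lemma every schedule vanishing after $t'$ has $D(\zeta)>d_0$. So $V^\circ_{t'}\le V^\circ_t-d_0$, and $\tau=\tau^*$. \qed

\begin{lemma}\label{lem_stab}
Let $0<t'<\tau^*$ and $\eta\in(0,1)$. There are $d_0,C>0$ such that every schedule with $D(\zeta)\le d_0$ satisfies $\cR_r(\zeta)\ge(1-\eta)\cR_r(\zeta^*)$ for all $r\le t'$, and
\[
|\{r\le t'\ ;\ g(\zeta_r)<(1-\eta)g(\zeta^*_r)\}|\le C\,D(\zeta).
\]
\end{lemma}

\begin{proof}
Fix $y_0\in(\lambda,Y^*_{t'})$. For each $\eta'>0$ there is a $C_{\eta'}$ such that
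\begin{equation}\label{coercive}
|\zeta-\hat\zeta(y)|+|q(\zeta)-q(\hat\zeta(y))|\le\eta'+C_{\eta'}\ell(y,\zeta),\qquad y\in[y_0,s],\ \zeta\ge0 .
\end{equation}
For large $\zeta$ this holds because $\ell(y,\zeta)\ge m(y_0)q(\zeta)/2$. For bounded $\zeta$ it follows by compactness, since $\ell$ vanishes only at $\zeta=\hat\zeta(y)$.

As long as $Y_r\ge y_0$, the derivative of $T(Y_r)$ is $q(\zeta_r)/q(\hat\zeta(Y_r))$. By \eqref{identity} and \eqref{coercive}, for such $r$,
\[
|T(Y_r)-r|\le(\eta'+C_{\eta'}D(\zeta))/\tilde\mu .
\]
Now $T(y_0)>t'$ and $\eta'$ is arbitrary. So, as $D(\zeta)\to0$, the path $Y$ stays above $y_0$ on $[0,t']$ and converges to $Y^*$ uniformly there. By \eqref{coercive} again, $\zeta\to\zeta^*$ in $L^1[0,t']$. Hence
\[
\cR_r(\zeta)=\cR_0(\zeta^*)-D(\zeta)-\int_0^r\zeta_vY_vdv\longrightarrow\cR_r(\zeta^*)
\]
uniformly in $r\le t'$. Since $\cR_{t'}(\zeta^*)>0$, the first claim follows.

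Let $\eta'=\frac13\gamma\eta\min_{r\le t'}g(\zeta^*_r)>0$. If $D(\zeta)$ is small, then $|q(\hat\zeta(Y_r))-q(\zeta^*_r)|\le\eta'$ on $[0,t']$. In that case $g(\zeta_r)<(1-\eta)g(\zeta^*_r)$ implies $|q(\zeta_r)-q(\hat\zeta(Y_r))|\ge2\eta'$, and so $\ell(Y_r,\zeta_r)\ge\eta'/C_{\eta'}$. The second claim now follows from \eqref{identity}.
\end{proof}

\subsection{Proof of Theorem \ref{th_RN}}

For $r$ close to $\tau$, the strategy $\zeta^*1_{[0,r]}$ satisfies \eqref{near}, and its exposure is at most $\chi^*$. So Lemma \ref{lem_upper} applies with $n_\eps=n^*((1-\eta)\eps)$. Since $\chi^*$ is bounded away from zero on $[0,\tau/2]$, we have $n^*(\eps)\ge\tau n(C\eps)/2$. This gives the upper bounds for both $\cI$ and $\cK$. Letting $r\uparrow\tau$ in \eqref{chi_int} also shows that $\chi^*$ is integrable.

For the lower bound, fix $0<t'<\tau$ and $\eta\in(0,1/7)$. We claim that $(1-5\eta)\chi^*$ is a lower weight on $[0,t']$. Given $\zeta\in\cA_t(\varphi)$, put
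\[
b_r=1_{\{g(\zeta_r)\ge(1-\eta)g(\zeta^*_r)\}},\qquad A=\{r\le t'\ ;\ \hat\E_B[b_r]<1-\eta\}.
\]
The set $A$ is $L$-predictable. By \eqref{girsanov}, $\cD_1=\hat\E_B[D(\zeta)]$. Lemma \ref{lem_stab} therefore gives
\[
\eta|A|\le\hat\E_B\Big[\int_0^{t'}(1-b_r)dr\Big]\le(C+1/d_0)\,\cD_1 .
\]

Suppose now that $\cD(\zeta)\le\eta d_0$. Then $\hat\E_B[1_{\{D(\zeta)>d_0\}}]\le\eta$. By Lemma \ref{lem_stab}, for $r\le t'$ with $r\notin A$,
\begin{equation}\label{bR}
\hat\E_B[b_r\cR_r(\zeta)]\ge(1-2\eta)(1-\eta)\cR_r(\zeta^*).
\end{equation}
Let
\[
\Sigma=\sum_{r\le t',\,r\notin A}g(\zeta^*_r)\Delta L_r,\qquad \Xi_v=(1-\eta)\sum_{r\le v\wedge t',\,r\notin A}b_rg(\zeta^*_r)\Delta L_r .
\]
We may assume $\Sigma>0$. We have $\Xi_v\le\Sigma$ and $S_v\le S^\circ_ve^{-\Xi_v}$. By the concavity of $1-e^{-x}$, Fubini's theorem and \eqref{bR},
\[
\cD_2\ge\frac{1-e^{-\Sigma}}{\Sigma}\,\hat\E_B\Big[\int_0^t\zeta_vY_v\Xi_vdv\Big]\ge\frac{1-e^{-\Sigma}}\Sigma\,(1-4\eta)\sum_{r\le t',\,r\notin A}\chi^*_r\Delta L_r .
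\]
The last sum is at least $\cR_{t'}(\zeta^*)\Sigma$. Hence, if $\cD(\zeta)$ is below a suitable constant $d$, then $\Sigma$ is so small that $(1-e^{-\Sigma})/\Sigma\ge1-\eta$. This proves the claim.

By \eqref{scale},
\[
\int_{t'}^\tau\Psi(x\chi^*_r)dr\le\Psi(x)\int_{t'}^\tau(1\vee\chi^*_r)dr,\qquad G_{\chi^*}(x)\ge\Psi(x)\int_0^\tau(1\wedge\chi^*_r)dr .
\]
So, for $t'$ close to $\tau$, the lower weight $\chi=(1-5\eta)\chi^*$ on $[0,t']$ satisfies $G_\chi(x)\ge(1-6\eta)G_{\chi^*}(x)$ for all $x>0$. Lemma \ref{lem_lower} gives
\[
\cI(\eps)\ge(1-7\eta)\,n^*\big(\eps/(1-7\eta)\big)\,\Lambda
\]
for small $\eps$. Since $\eta$ is arbitrary, the lower bound follows.

Finally, let $\bar\nu(z)\sim c_0z^{-\alpha}$. By \eqref{scale} and dominated convergence, $G_{\chi^*}(x)/\Psi(x)\to\int_0^\tau(\chi^*_r)^\alpha dr$ as $x\to\infty$. Thus $n^*$ satisfies the last formula in \eqref{n_asymp}, with $c_0$ multiplied by this integral. This proves \eqref{stable}. \qed

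\end{document}
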